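# A Wedge Trust Region Method with Sufficient Decrease at All but Finitely Many Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sun, de Sampaio and Yuan proved that a wedge trust region method with self-correcting geometry drives a subsequence of gradients to zero, provided the model Hessians are bounded. We give a deterministic wedge method with a stronger guarantee. Suppose that function values are exact, and that the objective is bounded below and has a Lipschitz gradient with unknown constant. Unless the method stays at a stationary point, all but finitely many function evaluations are accepted steps, and each reduces the objective by at least a fixed multiple of $\|\nabla f(x_k)\|^2/n$. Given a bound on the Lipschitz constant and a small enough initial spacing, there are exactly $n$ other evaluations after the first, which is optimal. If the Hessian is also Lipschitz, a quadratic version finds an $O(\epsilon)$-stationary point in $O(n^{4/3}\epsilon^{-3/2}+n^2\log(1/\epsilon))$ evaluations, all but $O(n^2\log(1/\epsilon))$ of which are accepted descent steps. No bound on model Hessians is assumed.

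## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is smooth and only its exact values are available.

Model-based methods for (1) evaluate $f$ for two purposes: to make progress, and to keep the sample points in good position. Marazzi and Nocedal [14] proposed to serve both with one evaluation, by keeping the trust region step outside a "wedge" around the degenerate positions. Scheinberg and Toint [18] showed that ignoring geometry can destroy convergence, and that a self-correcting exchange of points confines the geometry steps to a criticality test. Zhang, Sun, de Sampaio and Yuan [19] combined the two ideas. Their main result [19, Theorem 3.8] is
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0,$$
assuming a Lipschitz gradient, a lower bound on $f$ and bounded model Hessians.

Stronger conclusions are known for other methods. Convergence of the whole gradient sequence is proved in [6, 17]. Bounds of order $\epsilon^{-2}$ on the evaluations needed to reach $\|\nabla f\|\le\epsilon$ are given in [10] and, for methods close to Powell's, in [3, 4]. Finite differences achieve $O(n\epsilon^{-2})$ [12], which is optimal in high dimension [16]. For a Lipschitz Hessian, Doikov and Grapiglia [9] obtain the leading term $n^{3/2}\epsilon^{-3/2}$. The methods of [1, 5] use about $n^{1/3}\epsilon^{-3/2}$ gradients, which corresponds to $n^{4/3}\epsilon^{-3/2}$ values if the gradients are differenced.

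These results leave open the question behind the wedge idea: can the steps themselves supply the information that the model needs? Call an evaluation *successful* if its point lowers $f$ and becomes the next iterate. Call every other evaluation, apart from $f(x_0)$, *idle*. Rejected trial points, geometry steps and finite-difference samples are all idle. The complexity analyses above bound the idle evaluations only by the same power of $1/\epsilon$ as the total.

We show that nearly all idle evaluations can be avoided without worsening the best known orders for the total. Throughout, $x_k$ is the iterate after $k$ successful evaluations. As in [14], the method has two versions.

* **Linear version (Theorem 3.3).** If $f$ is bounded below and $\nabla f$ is $L$-Lipschitz, then
$$f(x_k)-f(x_{k+1})\ge\frac{\|\nabla f(x_k)\|^2}{342\,n\bar L}\quad\text{for every }k,\tag{2}$$
where $\bar L$ depends only on $L$ and an initial guess for it. Unless the method stays at a stationary point, the entire infinite run has finitely many idle evaluations and $\nabla f(x_k)\to0$.
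* **Quadratic version (Theorem 3.9).** Under the same assumptions, the conclusion of [19] holds without any bound on the model Hessians. If $\nabla^2f$ is also Lipschitz, an approximate second-order point with gradient $O(\epsilon)$ is found in $O(n^{4/3}\epsilon^{-3/2}+n^2\log(1/\epsilon))$ evaluations, of which $O(n^2\log(1/\epsilon))$ are idle.
* **Sharpness (Proposition 4.1).** When the Lipschitz constants and the target accuracy are known, the two idle counts drop to $n$ and $O(n^2)$. In the worst case, any deterministic method needs $n$ idle evaluations to leave a nonstationary starting point, and $n(n+1)/2-1$ to leave a strict saddle.

To our knowledge, both the per-evaluation guarantee and the idle counts are new. We do not claim the orders of the total counts as new. The results concern new algorithms, in which a fixed pattern of wedge steps replaces the exchange rule of [19].

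Several ingredients have precedents. Estimating derivatives along a perturbed trajectory is the principle of extremum seeking [13] and of one-point residual feedback [20], where individual evaluations need not descend. The quadratic version uses Hessian reuse [8, 9], the balance between reuse and acceleration that gives the exponent $1/3$ in [1, 5], and Lanczos subspace steps [2, 11].

Section 2 describes the models and the algorithms. Section 3 proves convergence, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. A Wedge Trust Region Method with Self-Correcting Sweeps

### 2.1. Interpolation models

Norms are Euclidean or spectral, $e_i$ is the $i$-th coordinate vector, and $\mathcal B(x,\rho)$ is a closed ball. The *linear model at $x$ with spacing $r$* interpolates $f$ at $x$ and at the points $x+re_i$. The *quadratic model* interpolates $f$ at the $N=(n+1)(n+2)/2$ points
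$$x,\qquad x\pm re_i,\qquad x+re_i+re_j\quad(i<j).$$
We write $g$ and $H$ for the gradient at $x$ and the Hessian of a model.

**Definition 2.1.** Let $A$ be a symmetric matrix. The function $f$ is *$(A,\ell)$-regular* on a convex set if $y\mapsto\nabla f(y)-Ay$ is $\ell$-Lipschitz there.

The following bounds are standard; see [7].

**Lemma 2.2.** *If $f$ is $(A,\ell)$-regular on $\mathcal B(x,2r)$, the quadratic model satisfies*
$$\|g-\nabla f(x)\|\le\tfrac12\sqrt n\,\ell r,\qquad \|H-A\|\le 2n\ell .$$
*If $A=0$, the first bound also holds for the linear model.*

*Proof.* The difference between $f(x+s)$ and $f(x)+\nabla f(x)^Ts+\frac12s^TAs$ is at most $\ell\|s\|^2/2$. The entries of $g$ are central or forward differences, so each has error at most $\ell r/2$. The entries of $H$ are second differences, with errors at most $\ell$ on the diagonal and $2\ell$ elsewhere. ∎

### 2.2. A self-correcting sweep

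The step $v=-hg/\|g\|$ minimizes a linear model in a trust region of radius $h$. Repeating it would put all sample points on a line. We therefore leave the line and return to it, using the steps $v+w$ and $v-w$.

**Algorithm 2.1. A sweep.**

**Step 0. Initialization.** The iterate $x$, a vector $g\ne0$, a radius $h>0$ and offsets $w_1,\dots,w_m$ with $\|w_t\|\le h/4$ are given. Set $v=-hg/\|g\|$.

**Step 1. Wedge steps.** Try the steps $v+w_1,\ v-w_1,\dots,v+w_m,\ v-w_m$ in this order. Accept a step $s$ from the current iterate $y$ if
$$f(y)-f(y+s)\ge h\|g\|/4.\tag{3}$$
At the first rejection the sweep *fails* and ends at the last accepted iterate.

Each step costs one evaluation, and all trial points lie in $\mathcal B(x,2mh)$. A sweep that does not fail ends at $x^+=x+2mv$. With $c_t=x+(2t-1)v$, it has then measured
$$D_t[f]=f(c_t+w_t)-\tfrac12f(c_t-v)-\tfrac12f(c_t+v),\qquad t=1,\dots,m.$$
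We use two patterns of offsets.

*Gradient pattern.* Fix a wedge parameter $\gamma\in[1/(4\sqrt n),\,1/4]$. The last $n$ offsets are $\gamma he_1,\dots,\gamma he_n$. Given a model Hessian $H$, put $q(y)=\frac12(y-x^+)^TH(y-x^+)$ and define the new model gradient by
$$g^+_j=D_{m-n+j}[f-q]/(\gamma h),\qquad j=1,\dots,n.$$
Thus the new model interpolates the last $n$ measurements $D_t[f]$.

*Product pattern for a vector $u$ with $\|u\|\le1$.* For each $j=1,\dots,n$, use the six consecutive offsets $w,-w,w,w',-w',w'$, where
$$w=h(u+e_j)/8,\qquad w'=h(u-e_j)/8.$$
If the first of them has index $t$, put
$$Z(u)_j=8h^{-2}\big(D_t+2D_{t+1}+D_{t+2}-D_{t+3}-2D_{t+4}-D_{t+5}\big)[f].$$
The vector $Z(u)$ estimates the product of the Hessian with $u$. By convention, $Z(0)=0$.

### 2.3. The linear version

In all algorithms, $x$ denotes the current iterate.

**Algorithm 2.2. The linear wedge method.**

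**Step 0. Initialization.** Choose $x_0$, $\sigma=\sigma_0>0$ and $r=r_0>0$.

**Step 1. Restart.** Let $g$ be the gradient of the linear model at $x$ with spacing $r$. If $\|g\|<2\sqrt n\,\sigma r$, halve $r$ and repeat this step.

**Step 2. Sweep.** Run Algorithm 2.1 with $h=\|g\|/(48n\sigma)$, $m=n$ and the gradient pattern with $H=0$.

**Step 3. Update.** If the sweep did not fail and $\|g^+\|\ge\|g\|/2$, set $g:=g^+$ and go to Step 2. Otherwise double $\sigma$ and go to Step 1.

The parameter $\sigma$ estimates the Lipschitz constant of the gradient. Once it is large enough, each sweep produces a model accurate enough for the next sweep to succeed.

### 2.4. The quadratic version

Let $p=\lceil n^{1/3}\rceil$. This version works in *stages*. Each stage has a tolerance $\epsilon$ and a parameter $\sigma$, which determine
$$\Delta=\sqrt{\epsilon/\sigma},\quad \mu=p^2\sigma\Delta,\quad a=\frac{\epsilon}{\sqrt\mu},\quad R=p^2a,\quad h=\frac a{500n},\quad r=\min\Big\{\frac{\Delta}{2p^3},\frac{\epsilon^2}n\Big\}.\tag{4}$$
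Note that $R=\sqrt\mu\,\Delta$, $Ra=\epsilon\Delta$ and $\epsilon/\mu=\Delta/p^2$. For symmetric $H$, put
$$\xi(H)=\max\{0,-\lambda_{\min}(H)\},\qquad B(H)=H+(\mu+2\xi(H))I .$$

A stage consists of *epochs*, during each of which $H$ is fixed. An epoch works in the scaled variables $y=B^{1/2}x$, where $B=B(H)$, with
$$\bar f(y)=f(B^{-1/2}y),\qquad \bar g=B^{-1/2}g,\qquad \bar H=B^{-1/2}HB^{-1/2}.$$

**Algorithm 2.3. An epoch.** Given $x$, $g$ and $H$, pass to the scaled variables. Perform $p^2$ *blocks*, each consisting of Steps 1–3, and then perform Step 4. "Stop" ends the epoch at the current iterate.

**Step 1. Negative curvature.** Let $f_s$ be the current objective value. If $\xi(H)<\mu$, go to Step 2. Otherwise take an eigenvector $s$ for $\lambda_{\min}(\bar H)$ with $\|s\|=R$ and $\bar g^Ts\le0$. If the step $s$ lowers $\bar f$ by at least $\epsilon\Delta/5$, accept it and set $\bar g:=\bar g+\bar Hs$. If it does not, stop.

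**Step 2. Sweeps.** Put $u_0=0$. For $j=0,1,\dots,p$, do the following.

* Stop if $\|\bar g\|<a/4$.
* If $j=1$, record the current iterate as $y_b$, and put $g_b=\bar g$ and $u_1=g_b/\|g_b\|$.
* Run Algorithm 2.1 on $\bar f$ with $\bar g$, $h$ and $13n$ offsets: the product pattern for $e_i$, the product pattern for $u_j$, and the gradient pattern with $\bar H$. Here $i$ is the number of this sweep within the epoch, and $e_i=0$ for $i>n$. Stop if the sweep fails. Otherwise set $\bar g:=g^+$.
* If $j\ge1$, put $\alpha_j=u_j^TZ(u_j)$. Write the component of $Z(u_j)$ orthogonal to $u_1,\dots,u_j$ as $\beta_ju_{j+1}$, where $\beta_j$ is its norm and $u_{j+1}=0$ if $\beta_j=0$.

**Step 3. Subspace trust region step.** If the objective value is at most $f_s-\epsilon\Delta/8$, the block is complete. Otherwise let $T$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_p$ and off-diagonal $\beta_1,\dots,\beta_{p-1}$. Put
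$$U=[u_1,\dots,u_p],\qquad W=UT+\beta_pu_{p+1}e_p^T,\qquad b=\|g_b\|e_1\in\mathbb R^p.$$
Let $z$ minimize $\psi(z)=b^Tz+\frac12z^TTz$ subject to $\|z\|\le R$. If $\bar f(y_b+Uz)\le\bar f(y_b)-\epsilon\Delta/5$, accept $y_b+Uz$ and set $\bar g:=g_b+Wz$, which completes the block. If not, stop.

**Step 4. Hessian update.** Let $G$ have rows $Z(e_1)^T,\dots,Z(e_n)^T$, taken from the first $n$ sweeps. Set $H^+=\frac12B^{1/2}(G+G^T)B^{1/2}$. Return the iterate and the model gradient in the original variables, together with $H^+$.

Every accepted point lowers $f$ strictly, and every completed block lowers it by at least $\epsilon\Delta/8$. A block makes at most one evaluation outside its sweeps, because an accepted step in Step 1 makes the trial in Step 3 unnecessary.

**Algorithm 2.4. The quadratic wedge method.**

**Step 0. Initialization.** Choose $x_0$, $\epsilon=\epsilon_0>0$ and $\sigma=\sigma_0>0$.

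**Step 1. Start a stage.** Compute (4), and obtain $g,H$ from the quadratic model at $x$ with spacing $r$.

**Step 2. Descent.** Run epochs until one of them stops.

**Step 3. Criticality test.** Obtain $\tilde g,\tilde H$ from the quadratic model at $x$. Let $d$ minimize $\|\tilde g+\tilde Hd\|$ subject to $\|d\|\le8\Delta$. Obtain $\hat g,\hat H$ from the quadratic model at $\hat x=x+d$. Both models use spacing $r$. If
$$\|\hat g\|\le13\epsilon\quad\text{and}\quad\xi(\hat H)\le3\mu,\tag{5}$$
output $\hat x$ and halve $\epsilon$. Otherwise double $\sigma$. In both cases keep the iterate $x$ and go to Step 1.

## 3. Global Convergence

**Assumptions.**

**A1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, where $L>0$.

**A2.** The function is bounded below. We put $F=f(x_0)-\inf f$.

**AH** (used only where stated). The Hessian $\nabla^2f$ exists and is $M$-Lipschitz on $\mathbb R^n$, where $M>0$.

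A1 and A2 are the first two assumptions of [19], stated on $\mathbb R^n$ so that they cover all sample points. The algorithms do not need to know $L$, $M$ or $F$. We write $\lceil t\rceil_+=\max\{0,\lceil t\rceil\}$.

A sweep measures different coordinates at different places. The first lemma shows that the resulting error is governed by the total variation along the path, with no additional factor $\sqrt n$.

**Lemma 3.1.** *For vectors or matrices $X_1,\dots,X_{n+1}$ of the same size with $n$ rows,*
$$\Big\|\sum_{j=1}^ne_je_j^TX_j-X_{n+1}\Big\|\le\sum_{j=1}^n\|X_j-X_{j+1}\|.$$

*Proof.* The expression on the left is the norm of $\sum_{j}P_j(X_j-X_{j+1})$, where $P_j=\sum_{i\le j}e_ie_i^T$ has norm one. ∎

The next lemma is the self-correcting property. An accurate $g$ makes a sweep succeed, and the error bound for $g^+$ does not depend on the error of $g$.

**Lemma 3.2.** *Consider a sweep from $x$, and let $\mathcal B=\mathcal B(x,2mh)$.*

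*(a) If $\|\nabla f(y)-g\|\le\frac25\|g\|$ on $\mathcal B$, the sweep does not fail.*

*(b) If it does not fail and $f$ is $(H,\ell)$-regular on $\mathcal B$, the gradient pattern gives $\|g^+-\nabla f(x^+)\|\le6n\ell h$.*

*(c) If it does not fail and $f$ is $(A,\ell)$-regular on $\mathcal B$, a product pattern gives $\|Z(u)-Au\|\le80\sqrt n\,\ell$.*

*Proof.* (a) Each step satisfies $-g^Ts\ge\frac34h\|g\|$ and $\|s\|\le\frac54h$. It therefore lowers $f$ by at least $(\frac34-\frac25\cdot\frac54)h\|g\|$, which is (3).

For the other parts, note that any $\varphi$ with $\ell$-Lipschitz gradient on $\mathcal B$ satisfies
$$|D_t[\varphi]-\nabla\varphi(c_t)^Tw_t|\le\tfrac12\ell(\|w_t\|^2+h^2)\le\ell h^2.\tag{6}$$

(b) Take $\varphi=f-q$, so that $\nabla\varphi(x^+)=\nabla f(x^+)$. By (6), $g^+$ is within $\sqrt n\,\ell h/\gamma\le4n\ell h$ of $\sum_je_je_j^T\nabla\varphi(c_{m-n+j})$. The path from $c_{m-n+1}$ to $x^+$ has length $(2n-1)h$. By Lemma 3.1, this sum is within $2n\ell h$ of $\nabla\varphi(x^+)$.

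(c) For $Q(y)=\frac12y^TAy$ we have
$$D_t[Q]=c_t^TAw_t+\tfrac12w_t^TAw_t-\tfrac12v^TAv.$$
Since $c_t-2c_{t+1}+c_{t+2}=0$, the offsets $w,-w,w$ give
$$(D_t+2D_{t+1}+D_{t+2})[Q]=2w^TAw-2v^TAv.$$
Hence $Q$ contributes $16h^{-2}(w^TAw-w'^TAw')=e_j^TAu$ to $Z(u)_j$.

For $\varphi=f-Q$, inequality (6) bounds the absolute value of each triple by
$$4\ell h^2+\tfrac h4\|\nabla\varphi(c_t)-2\nabla\varphi(c_{t+1})+\nabla\varphi(c_{t+2})\|\le5\ell h^2.$$
So every entry of $Z(u)-Au$ has absolute value at most $80\ell$. ∎

We can now prove the main theorem.

**Theorem 3.3.** *Suppose that A1 and A2 hold, and let $\bar L=\max\{\sigma_0,2L,L^2/\sigma_0\}$. Algorithm 2.2 has the following properties.*

*(i) Every successful evaluation satisfies (2).*

*(ii) Either the algorithm stays in Step 1 forever at a stationary point, or only finitely many evaluations are idle. In the second case,*
$$\sum_{k=0}^\infty\|\nabla f(x_k)\|^2\le342\,n\bar LF,\qquad\text{and so}\qquad\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

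*(iii) For any $\epsilon>0$, an iterate with $\|\nabla f\|\le\epsilon$ is reached after at most $342\,n\bar LF\epsilon^{-2}$ successful evaluations and at most*
$$n+(n+1)\Big\lceil\log_2\frac L{\sigma_0}\Big\rceil_++n\Big\lceil\log_2\frac{3\sqrt n\,\bar Lr_0}{\epsilon}\Big\rceil_+$$
*idle evaluations.*

*(iv) If $\sigma_0\ge L$ and $3\sqrt n\,\bar Lr_0\le\|\nabla f(x_0)\|$, the entire run has exactly $n$ idle evaluations.*

*Proof.* Put $\omega=L/\sigma$. We claim that whenever Step 2 begins,
$$\|g-\nabla f(x)\|\le\omega\|g\|/4.\tag{7}$$
After Step 1, this follows from Lemma 2.2 and $\|g\|\ge2\sqrt n\,\sigma r$. Suppose that (7) holds at the start of a sweep. Since $2nh=\|g\|/(24\sigma)$,
$$\|\nabla f(y)-g\|\le\tfrac7{24}\,\omega\|g\|\qquad\text{for }y\in\mathcal B(x,2nh).\tag{8}$$
If the sweep does not fail, Lemma 3.2(b) gives $\|g^+-\nabla f(x^+)\|\le\omega\|g\|/8$. If also $\|g^+\|\ge\|g\|/2$, this is (7) for the next sweep. The claim follows by induction.

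Suppose that $\sigma\ge L$. By (8) and Lemma 3.2(a), the sweep does not fail. Moreover,
$$\|g^+-g\|\le(\tfrac7{24}+\tfrac18)\|g\|<\|g\|/2,$$
so Step 3 returns to Step 2. Consequently $\sigma$ is doubled at most $\lceil\log_2(L/\sigma_0)\rceil_+$ times, and $\sigma_0\le\sigma\le\max\{\sigma_0,2L\}$ throughout.

A step accepted from $x_k$ lowers $f$ by at least $\|g\|^2/(192n\sigma)$. By (8), $\|\nabla f(x_k)\|\le(1+\omega/3)\|g\|$. Since
$$\sigma(1+\omega/3)^2\le\tfrac{16}9\max\{\sigma,L^2/\sigma\}\le\tfrac{16}9\bar L,$$
part (i) follows.

By Lemma 2.2, $r$ is halved only when
$$\|\nabla f(x)\|<2\sqrt n\,\sigma r+\tfrac12\sqrt n\,Lr\le3\sqrt n\,\bar Lr.\tag{9}$$
Thus Step 1 can repeat forever only at a stationary point. The idle evaluations consist of $n$ for the first model, $n$ for each halving of $r$, and at most $n+1$ for each doubling of $\sigma$. Step 1 is entered only finitely often, so summing (2) gives (ii).

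While $\|\nabla f(x)\|>\epsilon$, inequality (9) permits at most $\lceil\log_2(3\sqrt n\,\bar Lr_0/\epsilon)\rceil_+$ halvings. Together with (2), this gives (iii). Under the hypotheses of (iv), there are no doublings and no halvings. ∎

The wedge may be thin. With $\gamma=1/(4\sqrt n)$, every step makes an angle $O(n^{-1/2})$ with the exact trust region step $v$.

We turn to the quadratic version, beginning with three lemmas from linear algebra.

**Lemma 3.4.** *Let $B=B(H)$ and $\xi=\xi(H)$. Then $B\succeq\mu I$ and $\|\bar H\|\le1$. If $\xi\ge\mu$, then $\lambda_{\min}(\bar H)\le-\frac12$. If $-B/50\preceq H^+-H\preceq B/50$, then $B(H^+)\succeq0.9B$.*

*Proof.* We have $B\succeq(\mu+\xi)I$. An eigenvalue $t\ge-\xi$ of $H$ corresponds to the eigenvalue $t/(t+\mu+2\xi)$ of $\bar H$. This proves the first three assertions.

Next, $\xi(H^+)\ge\xi-(\mu+\xi)/50$. This is trivial if $\xi=0$, and otherwise follows by testing $H^+$ on a lowest eigenvector of $H$. Hence
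$$B(H^+)\succeq\tfrac{49}{50}B-\tfrac2{50}(\mu+\xi)I\succeq\tfrac{47}{50}B.\qquad∎$$

**Lemma 3.5.** *In Step 3 of Algorithm 2.3, $U^TW=T$, and every symmetric matrix $A$ satisfies*
$$\|AU-W\|^2\le2\sum_{j=1}^p\|Au_j-Z(u_j)\|^2.$$

*Proof.* The nonzero $u_j$ are orthonormal. If $u_j=0$, then row $j$ of $T$ and column $j$ of $W$ vanish. This gives $U^TW=T$.

Put $d_j=Au_j-Z(u_j)$ and $\beta_0=0$. Column $j$ of $AU-W$ is
$$Au_j-\beta_{j-1}u_{j-1}-\alpha_ju_j-\beta_ju_{j+1}.$$
Its component orthogonal to $u_1,\dots,u_{j-1}$ equals that of $d_j$. For $i<j$, its inner product with $u_i$ equals $u_j^Td_i$, because $u_j^TZ(u_i)$ is $\beta_i$ for $j=i+1$ and zero for $j>i+1$. So the squared Frobenius norm is at most $\sum_j\|d_j\|^2+\sum_i\sum_{j>i}(u_j^Td_i)^2$. Bessel's inequality finishes the proof. ∎

**Lemma 3.6.** *Suppose that $\|T\|\le2$ and that $\psi(z)\ge-Ra/4$ whenever $\|z\|\le R$. Then some $z\in\mathbb R^p$ satisfies*
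$$z_p=0,\qquad\|z\|\le2R,\qquad\|b+Tz\|\le3.5a.$$

*Proof.* Put $\zeta=p^{-2}=a/R$ and $S=T+\zeta I$. Testing $\psi$ on a lowest eigenvector of length $R$ and suitable sign gives $T\succeq-\frac12\zeta I$. So the spectrum of $S$ lies in $(0,4]$. For $z^0=-S^{-1}b$ and $0\le t\le1$,
$$\psi(tz^0)=-(t-\tfrac12t^2)\,b^TS^{-1}b-\tfrac12\zeta t^2\|z^0\|^2.$$
If $\|z^0\|>R$, the choice $t=R/\|z^0\|$ would give $\psi\le-Ra/2$. Hence $\|z^0\|\le R$, and $t=1$ gives $b^TS^{-1}b\le Ra/2$.

We use a classical Chebyshev-type residual polynomial; cf. [15]. Define $\pi$, of degree $p-1$, by
$$\pi(4\sin^2\phi)=\frac{\sin((2p-1)\phi)}{(2p-1)\sin\phi}.$$
Then $\pi(0)=1$, and on $[0,4]$ we have $|\pi(t)|\le1$ and $t\pi(t)^2\le4/p^2$.

Let $z=(I-\pi(S))z^0$, so that $\|z\|\le2R$. The vector $z$ is obtained by applying to $e_1$ a polynomial of degree at most $p-2$ in the tridiagonal matrix $S$, and it is zero if $p=1$. Thus $z_p=0$. Finally, $b+Tz=\pi(S)b-\zeta z$, where $\zeta\|z\|\le2a$ and
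$$\|\pi(S)b\|^2\le4p^{-2}\,b^TS^{-1}b\le2a^2.\qquad∎$$

We treat the two smoothness assumptions together. In a given stage, use either of the settings
$$A(x)=0,\quad\theta=p^5L/\mu\quad\text{(under A1)};\qquad A(x)=\nabla^2f(x),\quad\theta=M/\sigma\quad\text{(under AH)}.$$
In both settings,
$$\|A(x)-A(x')\|\le\theta\sigma\|x-x'\|,\qquad f\text{ is }(A(x),\theta\sigma\rho)\text{-regular on }\mathcal B(x,\rho)\text{ for }\rho\ge\Delta/p^3.\tag{10}$$
In the first setting this holds because $\theta\sigma\Delta/p^3=L$. By Lemma 2.2 and $n\le p^3$, every quadratic model built in the stage satisfies, at its centre $x$,
$$\|g-\nabla f(x)\|\le\theta\epsilon,\qquad\|H-A(x)\|\le2\theta\mu/p^2.\tag{11}$$
Within an epoch, put $\bar A(y)=B^{-1/2}A(B^{-1/2}y)B^{-1/2}$. Since $B\succeq\mu I$, (10) gives
$$\|\bar A(y)-\bar A(y')\|\le\frac{\theta\|y-y'\|}{p^4a},\qquad\bar f\text{ is }(\bar A(y),t\theta/p^4)\text{-regular on }\mathcal B(y,ta)\text{ for }t\ge1.\tag{12}$$

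Call the stage *safe* if $\theta\le10^{-5}$ in one of the settings, and use that setting throughout the stage. Let $\delta=1/100$.

**Lemma 3.7.** *Suppose that an epoch of a safe stage starts at $y^0$ with*
$$\|\bar g-\nabla\bar f(y^0)\|\le\delta a,\qquad\|\bar H-\bar A(y^0)\|\le100\theta.\tag{13}$$
*If it is completed, the next epoch satisfies (13) in its own variables. If it stops at $y$, then $\xi(H)<\mu$, $\|\bar H-\bar A(y)\|\le\delta$, and some $y^*\in\mathcal B(y,3R)$ has $\|\nabla\bar f(y^*)\|\le4a$.*

*Proof.* **Distances.** A sweep stays within $26nh\le a/16$ of its starting point. The sweeps of a block therefore advance the iterate by at most $R/8$ in total. The one other step of the block, if any, has length at most $9R/8$.

Hence the polygon joining $y^0$, the endpoints of the sweeps and the final iterate has length at most $2p^2R=2p^4a$. The ball $\mathcal B(y^0,2p^4a)$ contains all trial points and the balls of all sweeps. On this ball, (12) and (13) give
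$$\|\bar H-\bar A(y)\|\le102\theta\le\delta,$$
and $\bar f$ is $(\bar H,\delta)$-regular. In particular, $\nabla\bar f$ is $1.01$-Lipschitz there.

By the *error* we mean $\|\bar g-\nabla\bar f(y)\|$ at the current iterate. We show that a block starting with error at most $\delta a$ either stops as described or ends with error at most $\delta a/2$.

**Step 1.** Suppose that $\xi(H)\ge\mu$. By Lemma 3.4, the step lowers $\bar f$ by at least
$$R^2/4-\delta aR-\delta R^2/2\ge Ra/5=\epsilon\Delta/5,$$
so it is accepted. Afterwards $\bar g^Ts\le-R^2/2$. Thus $\|\bar g\|\ge R/2$, and the error is at most $2\delta R\le4\delta\|\bar g\|$.

**Step 2.** Inductively, each sweep starts with $\|\bar g\|\ge a/4$ and with error at most $4\delta\|\bar g\|$. On its ball,
$$\|\nabla\bar f-\bar g\|\le4\delta\|\bar g\|+1.01a/16\le\tfrac25\|\bar g\|.$$
By Lemma 3.2, the sweep does not fail and leaves an error of at most $6n\delta h\le\delta a/80$.

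If $\xi(H)\ge\mu$, then $\|\nabla\bar f\|\ge R/2-2\delta R-1.01R/8>0.35R$ throughout the sweeps of the block. The test on $\|\bar g\|$ then never stops the epoch, and Step 3 needs no trial. So a stop requires $\xi(H)<\mu$. If the test on $\|\bar g\|$ does stop the epoch, we may take $y^*=y$.

**Step 3.** Suppose that a trial is made. Sweeps $1,\dots,p$ start within $pa$ of $y_b$. Apply Lemma 3.2(c) with the matrix $\bar A$ at the start of each sweep, and use (12). This gives
$$\|Z(u_j)-\bar A(y_b)u_j\|\le(80\sqrt n+p)\theta/p^4\le81\theta p^{-5/2}.$$
Lemma 3.5 now yields $\|\bar A(y_b)U-W\|\le115\theta/p^2$, and hence $\|T\|\le2$.

By (12), $\bar f$ is $(\bar A(y_b),2\theta/p^2)$-regular on $\mathcal B(y_b,2R)$. Therefore, for $\|z\|\le2R$,
$$\|\nabla\bar f(y_b+Uz)-g_b-Wz\|\le\frac{\delta a}{80}+\frac{117\theta}{p^2}\,2R\le\frac{\delta a}2.\tag{14}$$
If the trial is accepted, (14) is the required error bound.

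Integrating (14) along a segment, and using $U^Tg_b=b$ and $U^TW=T$, we obtain
$$|\bar f(y_b+Uz)-\bar f(y_b)-\psi(z)|\le\delta aR\qquad(\|z\|\le R).$$
If the trial is rejected, the minimum of $\psi$ on this ball therefore exceeds $-Ra/5-\delta aR\ge-Ra/4$. Take $z$ from Lemma 3.6. Since $z_p=0$, we have $g_b+Wz=U(b+Tz)$. By (14), the point $y^*=y_b+Uz$ has the required properties.

**Step 4.** Let sweep $i$ of the epoch start at $y^i$, and let the epoch end at $y^+$. By Lemma 3.2(c) and (12), the Frobenius distance from $G$ to $\sum_{i=1}^ne_ie_i^T\bar A(y^i)$ is at most $80n\theta/p^4\le80\theta$. By Lemma 3.1 and the length of the polygon, this sum is within $2\theta$ of $\bar A(y^+)$.

Hence $(G+G^T)/2$ is within $82\theta$ of $\bar A(y^+)$, and within $184\theta\le1/50$ of $\bar H$. Lemma 3.4 gives $B(H^+)\succeq0.9B$. In the new variables, the Hessian error is therefore at most $82\theta/0.9\le100\theta$, and the gradient error is at most $\delta a/(2\sqrt{0.9})\le\delta a$. ∎

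**Lemma 3.8.** *Under A2, every stage ends. A safe stage ends with (5) satisfied.*

*Proof.* Each completed block lowers $f$ by at least $\epsilon\Delta/8$, so a stage has finitely many blocks.

In a safe stage, (11) implies (13) for the first epoch. Lemma 3.7 then applies to every epoch, including the one that stops. In the original variables, it provides a point $x^*$ with
$$\|x^*-x\|\le3\Delta,\qquad\|B^{-1/2}\nabla f(x^*)\|\le4a.$$
It also shows that $\lambda=\mu+2\xi(H)<3\mu$ and that
$$C:=A(x)+\lambda I\succeq0.99B\succeq0.99\mu I.$$
Put $s=-C^{-1}\nabla f(x^*)$. Then $\|s\|\le4a/(0.99\sqrt\mu)\le4.05\epsilon/\mu$, so
$$\|\nabla f(x^*)+A(x)s\|=\lambda\|s\|\le12.2\epsilon .$$
Moreover, $d^*=x^*-x+s$ satisfies $\|d^*\|\le8\Delta$.

For any $\|d\|\le8\Delta$, (10) and (11) show that $\nabla f(x)+A(x)d$ is within $64\theta\epsilon$ of $\nabla f(x+d)$ and within $17\theta\epsilon$ of $\tilde g+\tilde Hd$. Applying the first bound to $x^*-x$ and the second to $d^*$ gives
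$$\|\tilde g+\tilde Hd^*\|\le(12.2+81\theta)\epsilon.$$
By the choice of $\hat x$ and the same two bounds, $\|\nabla f(\hat x)\|\le(12.2+162\theta)\epsilon$. So (11) gives $\|\hat g\|\le13\epsilon$.

Finally, $A(x)=C-\lambda I\succeq-2.01\mu I$. By (10) and (11), $\|\hat H-A(x)\|\le10\theta\mu$. Hence $\xi(\hat H)\le3\mu$. ∎

**Theorem 3.9.** *Suppose that A1 and A2 hold, and let $\epsilon_j=2^{-j}\epsilon_0$.*

*(i) Algorithm 2.4 outputs a point $\hat x_j$ for every $j\ge0$, and*
$$\|\nabla f(\hat x_j)\|\le13\epsilon_j+L\epsilon_j^2.$$
*Either $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$, or there is a last iterate and it is stationary.*

*(ii) Suppose that AH also holds. Put*
$$\bar\sigma=\max\{\sigma_0,\,2\cdot10^5M\},\qquad K_j=j+1+\lceil\log_2(10^5M/\sigma_0)\rceil_+.$$
*Then*
$$\lambda_{\min}(\nabla^2f(\hat x_j))\ge-3p^2\sqrt{\bar\sigma\epsilon_j}-4M\epsilon_j^2.$$
*Up to the output of $\hat x_j$, there are at most $3NK_j$ idle evaluations and at most*
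$$424\,np\sqrt{\bar\sigma}\,F\epsilon_j^{-3/2}+53\,npK_j$$
*successful ones, where $np\le2n^{4/3}$.*

*Proof.* (i) For fixed $\epsilon$, the quantity $p^5L/\mu$ tends to zero as $\sigma\to\infty$. By Lemma 3.8, each tolerance therefore produces an output after finitely many stages. The gradient bound follows from (5), Lemma 2.2 with $A=0$, and $r\le\epsilon^2/n$.

When $\hat x_j$ is output, the current iterate lies within $8\sqrt{\epsilon_j/\sigma_0}$ of it. By A1, the gradients at these iterates also tend to zero.

(ii) By Lemma 3.8, $\sigma$ is doubled only when $\sigma<10^5M$. Hence $\sigma\le\bar\sigma$, and $\hat x_j$ is output within $K_j$ stages. Lemma 2.2 with $\ell=2Mr$ gives $\|\hat H-\nabla^2f(\hat x_j)\|\le4M\epsilon_j^2$. Together with (5), this proves the eigenvalue bound.

A stage builds three quadratic models, two of them centred at iterates whose values are known, and rejects at most one trial point. It therefore has at most $3N$ idle evaluations.

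A block uses at most $26n(p+1)+1\le53np$ evaluations. Each block completed before $\hat x_j$ is output lowers $f$ by at least $\epsilon_j^{3/2}/(8\sqrt{\bar\sigma})$, and each stage has at most one incomplete block. The last bound follows. ∎

In particular, if $\sigma_0\ge10^5M$, the first output costs at most $3N$ idle evaluations, however small $\epsilon_0$ is.

## 4. Lower Bounds

Peng, Tang and Jia [16] prove the following. If $1\le LF\epsilon^{-2}\le n/\log(en)$, every deterministic method needs at least $nLF\epsilon^{-2}/500$ exact values, in the worst case under A1 and A2, to find an $\epsilon$-stationary point. In this range, the total count in Theorem 3.3 with $\sigma_0=L$ and small $r_0$ is optimal up to a constant factor. We now bound the idle evaluations from below.

**Proposition 4.1.** *Fix a deterministic method that uses only function values and starts at $x_0=0$. There are functions $f_1,f_2$ satisfying A1, A2 and AH with absolute constants such that the following hold.*

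*(a) We have $\|\nabla f_1(0)\|=1$, and on $f_1$ none of the first $n$ evaluations after $f_1(0)$ is successful.*

*(b) We have $\nabla f_2(0)=0$ and $\lambda_{\min}(\nabla^2f_2(0))=-2$, and on $f_2$ none of the first $n(n+1)/2-1$ evaluations after $f_2(0)$ is successful.*

*Proof.* Let $y_1,y_2,\dots$ be the points queried after $x_0$ when every answer is zero. If the method terminates, extend this list arbitrarily.

(a) Choose a unit vector $u$ orthogonal to $y_1,\dots,y_{n-1}$, with its sign such that $\sin(u^Ty_n)\ge0$. On $f_1(x)=\sin(u^Tx)$, the method queries $y_1,\dots,y_n$ and sees no negative value.

(b) The symmetric matrices form a space of dimension $n(n+1)/2$. So some symmetric $Q\ne0$ satisfies $y_i^TQy_i=0$ for all $i<n(n+1)/2$. Choose its sign and scale so that $\|Q\|=-\lambda_{\min}(Q)=1$, and take $f_2(x)=x^TQx\,e^{-\|x\|^2}$. This function vanishes at those points and has Hessian $2Q$ at the origin. Its derivatives of orders zero to three are bounded by a fixed polynomial in $\|x\|$ times $e^{-\|x\|^2}$, and hence by absolute constants. ∎

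Thus the count $n$ in Theorem 3.3(iv) is exactly optimal. The count $3N$ is optimal in order among deterministic methods whose iterates must leave strict saddle points.

## 5. Conclusions

For a function that is bounded below and has a Lipschitz gradient, wedge steps can maintain an accurate model indefinitely. Unless the linear version stays at a stationary point, all but finitely many of its evaluations give a decrease proportional to $\|\nabla f(x_k)\|^2/n$. For a Lipschitz Hessian, the quadratic version attains the leading order $n^{4/3}\epsilon^{-3/2}$ with a number of idle evaluations that is only logarithmic in $1/\epsilon$.

The analysis assumes exact values, the constants have not been optimized, and we have not tested the methods numerically. We do not know whether the logarithmic factor in the idle count of the quadratic version can be removed when $M$ is unknown.
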